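# When Is Invariance Free? A Sharp Threshold for Sign-Flip Tests in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-flip tests of the global null hypothesis in linear regression are exact under symmetric errors. We ask whether, when the errors are in fact Gaussian, a test that assumes so is more powerful at some significance level, however small. For a Gaussian design with $n$ observations, $p\asymp n$ covariates and population $R^2$ equal to $\rho$, the answer changes at $p=2n\rho^2$. Above this threshold, a ridge-based sign-flip test asymptotically attains the maximin power of normal-theory tests, uniformly over all levels. Below it, there are levels at which normal theory has power tending to one, while every test valid under symmetry has maximin power tending to zero.

More generally, we find the optimal exponential rate of the $p$-value for every compact group of orthogonal invariances, and show that one ridge statistic attains it for all groups. Permutations cost nothing, and flipping clusters of size $m$ moves the threshold to $(m+1)n\rho^2$. We also bound the cost in finite samples through the Molien series of the group. Finally, above the sign-flip threshold, the optimal rate is attained to any accuracy by an exact test that uses $O(np)$ operations and no resampling.

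## 1 Introduction

We study the linear model and global null hypothesis
$$y=X\beta+\varepsilon,\qquad H_0:\beta=0,\tag{1}$$
with $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$. Guo and Toulis (2023) test $H_0$ assuming only that
$$\varepsilon\overset{d}{=}g\varepsilon\mid X\quad\text{for all }g\in\mathcal G,\tag{2}$$
for a group $\mathcal G$. Their main example compares a ridge statistic with its values after random sign flips of $y$. This test is valid for every $n$ and $p$. Under a Gaussian design, they show that it has the minimax detection rate at a fixed level when $p=o(n^{1/2-\delta})$. They leave open whether a restriction to $p<n$ is intrinsic.

A detection rate at a fixed level says little about the $p$-value that an analyst reports. When the covariates explain a fixed share of the variance, that $p$-value can be exponentially small. Its size matters whenever many hypotheses are screened or ranked, as in gene-set analysis. We therefore ask a more demanding question: *is there any significance level at which assuming normality, instead of (2), buys power?*

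### 1.1 Overview of Approach and Results

A sign-flip test conditions on $X$ and the magnitudes $|y_i|$. Under the alternative, these magnitudes are noisy phase retrieval measurements of $\beta$. A normal-theory test may count their dependence on $X$ as evidence against $H_0$. A test valid under (2) may not, since the same dependence could be heteroskedasticity. The cost of the invariance is thus the evidence contained in $(X,|y|)$. For a general group, the orbit of $y$ takes the place of $|y|$.

We compute this cost under a Gaussian design. Write $\rho=\|\beta\|^2/(\|\beta\|^2+\sigma^2)$, where $\sigma^2$ is the error variance.

**Results for a general invariance.**

(i) Replacing the normal-theory calibration of any statistic by randomization inflates the required level by a factor controlled by the Molien series of $\mathcal G$. The bound holds in finite samples and does not depend on the level (Theorem 1).

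(ii) When this factor is bounded and the group moves most directions, a ridge test attains the normal-theory power uniformly over all levels (Theorem 2).

(iii) When $p\asymp n$, the best possible value of $-\log(p\text{-value})$ is given by a one-dimensional variational formula, for every compact $\mathcal G\subseteq O(n)$. The ridge test attains it (Theorem 3).

**Results for sign symmetry.** For fixed $\rho$ and $p/n\to\gamma$, the largest gap between the two power curves tends to zero if $\gamma>2\rho^2$ and to one if $\gamma<2\rho^2$ (Theorem 4). Sign flipping is therefore free at every signal strength once $p\ge2n$, and the constant 2 is sharp. It is in *low* dimensions that the invariance has a cost. Since resampling cannot resolve exponentially small $p$-values, we also construct a fast exact test with the optimal exponent (Theorem 5).

### 1.2 Related Work

The closest work on randomization tests is that of Guo and Toulis (2023), Dobriban (2022) and Kim et al. (2022), who establish consistency and minimax separation rates. Exact tests for individual coefficients are studied by Lei and Bickel (2021), Wen et al. (2022) and Li et al. (2026). The normal-theory detection boundary for (1) is due to Ingster et al. (2010). To our knowledge, neither a comparison at all levels nor the optimal exponent has been obtained for randomization tests in high-dimensional regression.

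**Historical notes on efficiency.** Lehmann and Stein (1949) identified the most powerful tests of invariance. Hoeffding (1952) showed that randomization tests match parametric tests at a fixed level in classical problems. Comparing tests by the decay of their $p$-values is Bahadur's approach; see Bahadur and Raghavachari (1972). Koning (2023) shows that the likelihood ratio of an alternative to its group average is the log-optimal e-value. We start from this known ratio and evaluate it in high dimensions.

**Methods from phase retrieval and invariant theory.** Mondelli and Montanari (2019) locate the weak recovery threshold of phase retrieval by second-moment and spectral arguments. The ratio $n/p=1/(2\rho^2)$ is their spectral threshold evaluated for our measurements. What we add is its role in testing. Our variational formula is proved by adaptive interpolation (Barbier and Macris, 2019), following Barbier et al. (2019). Their theorem concerns coordinatewise observations, so we give the argument for group orbits in full. Molien series have been used in orbit recovery by Bandeira et al. (2023). Our fast test combines sign martingales (Ramdas et al., 2020) with approximate message passing (Rangan, 2011; Javanmard and Montanari, 2013).

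## 2 The Cost of Invariance for the Global Null Hypothesis

### 2.1 An Exact Test

Let $\mathcal G$ be a compact subgroup of $O(n)$. Throughout, $G$ is uniform on $\mathcal G$ and independent of the data.

**Procedure 1: Invariance-based ridge test for $H_0$.**

1. Compute $\widehat\beta=(X^\top X+\lambda I)^{-1}X^\top y$ and
$$T(y,X)=y^\top X\widehat\beta=\|X\widehat\beta\|^2+\lambda\|\widehat\beta\|^2.$$
2. Reject at level $\alpha$ if $\mathrm{pval}\le\alpha$, where
$$\mathrm{pval}=\mathbb P_G\{T(Gy,X)\ge T(y,X)\}.\tag{3}$$

This is the statistic of Guo and Toulis (2023) with the penalty term added. The test has level $\alpha$ under (2) for every $n$, $p$ and $\lambda$, by the standard argument (Lehmann and Romano, 2005, Chapter 15).

### 2.2 Power Analysis of Procedure 1

#### 2.2.1 Setup

We measure power where the normal-theory assumptions are true. Rescaling $y$, we take its variance to be one.

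**Assumption 1.** The entries of $X$ are i.i.d. $\mathcal N(0,1)$. Under the alternative $P_u$, indexed by a unit vector $u\in\mathbb R^p$,
$$y=\sqrt\rho\,Xu+\sqrt{1-\rho}\,W,$$
where $0<\rho<1$ and $W\sim\mathcal N(0,I_n)$ is independent of $X$.

This assumption is in force for all power statements. Let $P$ be the average of $P_u$ over uniform $u$, and let $P_0$ be the law at $\rho=0$. In Procedure 1 we take $\lambda=p(1-\rho)/\rho$. Its power is the same under every $P_u$, since $T$ depends on $X$ only through $XX^\top$.

**Definition 1 (Power envelopes).** Let $\pi_{\mathcal G}(\alpha)=\sup_\psi\inf_u\mathbb E_u\psi$, where $\psi$ ranges over tests that have level $\alpha$ for all errors satisfying (2). Define $\pi_{\mathrm N}(\alpha)$ in the same way, requiring level $\alpha$ only for errors $\mathcal N(0,\sigma^2I)$, $\sigma>0$, independent of $X$.

Thus $P(\mathrm{pval}\le\alpha)\le\pi_{\mathcal G}(\alpha)\le\pi_{\mathrm N}(\alpha)$.

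#### 2.2.2 Nonasymptotic Results

The Molien series of $\mathcal G$ is
$$M_{\mathcal G}(t)=\mathbb E\det(I-tG)^{-1},\qquad |t|<1.$$
Its $k$th coefficient is the dimension of the space of homogeneous invariant polynomials of degree $k$; see Stanley (1979) for finite groups. Put $\mathcal M=\mathbb E\,M_{\mathcal G}(\rho\omega)$, where $\omega$ is the inner product of two independent uniform unit vectors in $\mathbb R^p$.

**Theorem 1.** *Let $T$ be any statistic and $c=c(X,\|y\|)$ a critical value with $P_0(T\ge c)\le\alpha$. For every $K\ge1$, the $p$-value (3) satisfies*
$$P(\mathrm{pval}\le K\alpha)\ge P(T\ge c)-\sqrt{\mathcal M/K}.$$
*For the permutation group, $\mathcal M\le\prod_{k\ge1}(1-\rho^k)^{-1}$. If $\mathcal G$ flips the signs of clusters of sizes $m_1,m_2,\dots$ that partition the sample, and $d=\sum_jm_j(m_j+1)/2$, then*
$$\mathcal M\le\sqrt{\frac{p-1}{p-2-2d\rho^2}}\qquad\text{whenever }p>2+2d\rho^2.\tag{4}$$

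*Remarks.* Ordinary sign flips have $d=n$. For $(n,p)=(50,500)$, (4) gives $\mathcal M<1.12$ at every signal strength. The same $K$ works for $\alpha=10^{-3}$ and for $\alpha=10^{-100}$. The theorem applies in particular to the original statistic $\|X\widehat\beta\|^2$. ∎

#### 2.2.3 Asymptotic Results

Let $\theta=n\rho/\sqrt{2p}$, and let $\Phi$ be the standard normal distribution function. Both $\rho$ and $\mathcal G$ may depend on $n$.

**Theorem 2 (Equal power at all levels).** *Suppose that $n,p\to\infty$, $\limsup\rho<1$, $\mathcal M=O(1)$, and $\operatorname{tr}(G)/n\to0$ in probability. Then Procedure 1 satisfies*
$$\sup_{0<\alpha<1}\big\{\pi_{\mathrm N}(\alpha)-P(\mathrm{pval}\le\alpha)\big\}\to0.$$
*If also $\theta\to\theta_0<\infty$, both powers converge to $\Phi(\Phi^{-1}(\alpha)+\theta_0)$.*

*Remarks.* (a) For sign flips, the conditions on the group hold when $\limsup 2n\rho^2/p<1$. This is automatic for bounded $\theta$, because $2n\rho^2/p=4\theta^2/n$. The theorem thus gives the exact maximin power at the detection boundary, with no restriction to $p<n$.

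(b) For consistency alone, the score statistic $\|X^\top y\|^2$ of Goeman et al. (2006) suffices. Given $y$ and $G$, the vector $X^\top Gy/\|y\|$ is $\mathcal N(\sqrt\rho\,c\|y\|u,\,I-\rho uu^\top)$, where $c=y^\top Gy/\|y\|^2$. Its squared norm is $p+\rho c^2\|y\|^2+O_P(\sqrt p+\sqrt{\rho n})$. Here $c=1$ for the observed data and $c=o_P(1)$ after a random flip. So the test is consistent whenever $\theta\to\infty$, and the detection radius $\sqrt{p^{1/2}/n}$ extends to all $p=o(n^2)$. ∎

We next determine the cost when it does not vanish. For independent $V,W\sim\mathcal N(0,I_n)$, define the mutual information
$$I_{\mathcal G}(t)=I\big(V;\,G(\sqrt t\,V+\sqrt{1-t}\,W)\big),$$
and set
$$J_{\mathcal G}=\max_{0\le q<1}\Big\{I_{\mathcal G}(\rho q)+\frac p2\big(q+\log(1-q)\big)\Big\}.\tag{5}$$
We write $J_{\mathrm{id}}$ for the trivial group, for which $I_{\mathrm{id}}(t)=-\frac n2\log(1-t)$. By data processing, $0\le J_{\mathcal G}\le J_{\mathrm{id}}$.

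**Theorem 3 (Optimal exponent).** *Suppose that $p\asymp n$ and $\limsup\rho<1$. For any sequence of compact groups $\mathcal G\subseteq O(n)$, the following hold.*

*(a) Under $P_u$, Procedure 1 has $-\log\mathrm{pval}=J_{\mathrm{id}}-J_{\mathcal G}+O_P(n^{11/12})$.*

*(b) If $n^{-11/12}\{\log(1/\alpha)-(J_{\mathrm{id}}-J_{\mathcal G})\}\to\infty$, then $\pi_{\mathcal G}(\alpha)\to0$.*

*(c) $\pi_{\mathrm N}(\alpha)$ tends to $0$ or $1$ according as $n^{-11/12}\{\log(1/\alpha)-J_{\mathrm{id}}\}$ tends to $+\infty$ or $-\infty$.*

*Remarks.* Normal theory can reach $p$-values of about $e^{-J_{\mathrm{id}}}$. Requiring validity under (2) multiplies them by about $e^{J_{\mathcal G}}$, and no other test does better. The optimal statistic and penalty do not depend on the group. ∎

**Example 1 (Exchangeability).** The permutation group satisfies the conditions of Theorem 2 for all $n,p\to\infty$ and all $\rho$ bounded away from one. It is always free.

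**Example 2 (Exchangeability within clusters).** Permuting within clusters of fixed size $m$ preserves the $n/m$ cluster means, so $I_{\mathcal G}(t)\ge nt/(2m)$. For fixed $\rho$ and $p\asymp n$, the cost $J_{\mathcal G}$ is therefore of order $n$.

#### 2.2.4 A Sharp Threshold for Sign Flips

**Theorem 4.** *Fix $\rho\in(0,1)$ and $m\ge1$, and let $p/n\to\gamma\in(0,\infty)$. Let $\mathcal G$ flip the signs of $n/m$ clusters of size $m$. Then*
$$\sup_{0<\alpha<1}\{\pi_{\mathrm N}(\alpha)-\pi_{\mathcal G}(\alpha)\}\longrightarrow
\begin{cases}0,&\gamma>(m+1)\rho^2,\\ 1,&\gamma<(m+1)\rho^2.\end{cases}$$
*In the second case, $\liminf J_{\mathcal G}/n>0$.*

*Remarks.* Ordinary sign flips correspond to $m=1$. The factor by which the level must be inflated is bounded above the threshold and exponential in $n$ below it. For $m=1$, the null used in the proof is a mixture of models with i.i.d. observations and errors $\varepsilon_i=\pm\sqrt\rho\,x_i^\top u+\sqrt{1-\rho}\,W_i$, with fair random signs. So the loss comes from heteroskedasticity and persists if observations are assumed independent. ∎

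## 3 A Resampling-Free Test under Sign Symmetry

Evaluating (3) by simulation takes about $1/\alpha$ draws. The next procedure instead predicts the signs, one block at a time.

**Procedure 2: Sign prediction test for $H_0$.**

1. Split the sample into $B$ blocks of nearly equal size, and fix $t_1,\dots,t_B\in[0,1)$.
2. For each block $j$, compute a unit vector $\widehat u_j$ from $(x_i,y_i)$ in the earlier blocks and $(x_i,|y_i|)$ in the later blocks.
3. Reject if $\mathcal E\ge1/\alpha$, where
$$\mathcal E=\prod_{j=1}^B\ \prod_{i\in\text{block }j}\Big\{1+\tanh\Big(\frac{\sqrt{t_j}}{1-t_j}\,y_i\,x_i^\top\widehat u_j\Big)\Big\}.$$

**Theorem 5.** *Procedure 2 has level $\alpha$ under sign symmetry, for every design and sample size. Suppose further that $\rho$ is fixed and $p/n\to\gamma\in[2\rho^2,\infty)$. For every $\epsilon>0$ there are choices of $B$, $t_j$ and $\widehat u_j$, requiring $O(np)$ arithmetic operations, such that*
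$$\inf_uP_u\big(\log\mathcal E\ge J_{\mathrm{id}}-\epsilon n\big)\to1.$$

*Remarks.* By Theorem 3(c), even a normal-theory test cannot improve on this exponent. By Theorems 3(b) and 4, the range $\gamma\ge2\rho^2$ cannot be enlarged. Step 2 uses the later magnitudes because they improve the estimate of $u$ once some signs are known, although they carry almost no evidence on their own. ∎

## 4 Concluding Remarks

The validity of both procedures requires only the invariance. The power comparisons use an isotropic Gaussian design and tests tuned to $\rho$. It would be useful to locate the threshold for correlated or heavy-tailed covariates, where the magnitudes may be more informative. We also do not know whether the optimal exponent can always be attained in polynomial time when $p<2n\rho^2$.

---

# Appendix

## A Proofs of Theorems 1 and 2

### A.1 Notation and Preliminaries

Let $Q$ be the law of $(X,Gy)$ under $P$. It satisfies $H_0$ and (2). Put $L=dP/dP_0$. A bar denotes averaging over the group, so $\bar L=\mathbb E_GL(X,Gy)=dQ/dP_0$. For every test $\psi$ and real $x$,
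$$\mathbb E_P\psi\le e^x\,\mathbb E_0\psi+P(\log L>x),\qquad
\mathbb E_P\psi\le e^x\,\mathbb E_Q\psi+P(\log L-\log\bar L>x).\tag{6}$$
The laws $P$ and $Q$ agree on any $\mathcal G$-invariant event $E$. For such events, Cauchy–Schwarz gives
$$P(E)\le\{\mathbb E_0\bar L^2\cdot P_0(E)\}^{1/2}.\tag{7}$$

Let $P'$ be the law obtained by drawing $\beta\sim\mathcal N(0,\rho I/p)$, with error variance $1-\rho$. Under $P'$, we have $y\mid X\sim\mathcal N(0,\Sigma)$ with $\Sigma=\rho XX^\top/p+(1-\rho)I$. Writing $H=I-\Sigma^{-1}$ and $L'=dP'/dP_0$,
$$\log L'=\tfrac12y^\top Hy-\tfrac12\log\det\Sigma,\qquad y^\top Hy=\frac{T(y,X)-\rho\|y\|^2}{1-\rho}.$$
Thus $L'$ is strictly increasing in the ridge statistic on each orbit. By Markov's inequality, Procedure 1 satisfies
$$\mathrm{pval}\le\bar L'/L'.\tag{8}$$

**Lemma 1.** *Let $\nu=n\rho/p$, with $\rho$ bounded away from one. Then $\mathrm{KL}(P\|P')\le C\log(1+\nu)$. Hence $\log L-\log L'=O_P(1+\log(1+\nu))$ under $P$, and $P-P'\to0$ in total variation if $\nu\to0$.*

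*Proof.* Under $P'$, write $\beta=\sqrt{\rho/p}\,\chi u$ with $\chi^2\sim\chi_p^2$. Given $(u,\chi)$, the divergence of $P_u$ from this model is $\nu(\chi-\sqrt p)^2/\{2(1-\rho)\}$. Since $\mathbb E(\chi-\sqrt p)^2\le\mathbb E(\chi^2-p)^2/p=2$, convexity of the divergence settles the case $\nu\le1$.

For $\nu>1$, the event $E=\{|\chi-\sqrt p|\le\nu^{-1/2}\}$ has probability at least $c\nu^{-1/2}$. Indeed, the density of $\chi$ on $[\sqrt p,\sqrt p+1]$ is bounded below uniformly in $p$. Using $P'\ge\mathbb P(E)P'(\cdot\mid E)$ and convexity gives $\mathrm{KL}\le C+\frac12\log\nu$.

The last two claims follow from $\mathbb E_P(\log(L/L'))_-\le1$ and Pinsker's inequality. ∎

### A.2 Main Proofs

**Proof of Theorem 1.** Given $(G,u)$, the vector $(y,\operatorname{vec}X)$ under $Q$ is centered Gaussian. It has identity marginal covariances and cross-covariance $C=\sqrt\rho\,u^\top\otimes G$. Consider two such laws, with cross-covariances $C_1$ and $C_2$. A Gaussian integral shows that the $P_0$-expectation of the product of their likelihood ratios is
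$$\det(I-C_1C_2^\top)^{-1}=\det\big(I-\rho\,(u_1^\top u_2)\,G_1G_2^\top\big)^{-1}.$$
Averaging gives $\mathbb E_0\bar L^2=\mathcal M$.

The function $a(X,y)=\mathbb P_G\{T(Gy,X)\ge c\}$ is invariant and has $\mathbb E_0a\le\alpha$. By Markov's inequality and (7), $P(a>K\alpha)\le\sqrt{\mathcal M/K}$. On $\{T\ge c\}$ we have $\mathrm{pval}\le a$, which proves the first claim.

For permutations, the invariants are freely generated in degrees $1,\dots,n$. So $M_{\mathcal G}(t)=\prod_{k\le n}(1-t^k)^{-1}$, which gives the stated bound.

For cluster flips, put $t=\tanh x$. Since $\cosh(mx)\le(\cosh x)^{m^2}$,
$$M_{\mathcal G}(t)=\prod_j\frac{(1-t)^{-m_j}+(1+t)^{-m_j}}2=\prod_j(\cosh x)^{m_j}\cosh(m_jx)\le(1-t^2)^{-d}.$$
Now $1-\rho^2\omega^2\ge(1-\omega^2)^{\rho^2}$ and $\omega^2\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$. Therefore
$$\mathcal M\le\frac{\Gamma(\frac p2)}{\Gamma(\frac{p-1}2)}\cdot\frac{\Gamma(\frac{p-1}2-d\rho^2)}{\Gamma(\frac p2-d\rho^2)}.$$
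The inequalities $\sqrt{z-1/2}\le\Gamma(z+\frac12)/\Gamma(z)\le\sqrt z$ yield (4). ∎

**Proof of Theorem 2.** Passing to subsequences, assume that $\theta$ and $\nu$ converge in $[0,\infty]$. The matrix $A=\Sigma-I=\rho(XX^\top/p-I)$ satisfies
$$\|A\|_F^2=2\theta^2(1+o_P(1)),\qquad\operatorname{tr}A=O_P(\theta/\sqrt n),\qquad\|A\|=O_P(\nu+\sqrt\nu).\tag{9}$$
For the first claim, the variables $(x_i^\top x_j)^2/p$, $i\ne j$, have mean one and bounded variance, and disjoint pairs are independent. The diagonal contributes only $O_P(\theta^2/n)$. The second claim follows from $\operatorname{tr}XX^\top\sim\chi^2_{np}$. The third is the usual bound for the singular values of a Gaussian matrix.

*Case 1: $\theta\to\theta_0<\infty$.* Here $\nu=\theta\sqrt{2/p}\to0$, so Lemma 1 lets us replace $P$ by $P'$. Define
$$U(y)=\frac{\|X^\top y\|^2/\|y\|^2-p}{\sqrt{2p}},\qquad\widetilde U(y)=\frac{y^\top Hy-\operatorname{tr}H}{2\theta}.$$
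We have $y^\top Ay=2\theta U\|y\|^2/n$ and $\|H-A\|_F=\|A^2\Sigma^{-1}\|_F=o_P(\theta)$. Also $\operatorname{tr}H-\log\det\Sigma=-\frac12\|A\|_F^2(1+o_P(1))$. Hence, under $P_0$,
$$\widetilde U=U+o_P(1),\qquad\log L'=\theta_0U-\theta_0^2/2+o_P(1),\qquad U\Rightarrow\mathcal N(0,1).$$
By Le Cam's lemmas, $P'$ is contiguous to $P_0$, and $U\Rightarrow\mathcal N(\theta_0,1)$ under $P'$. The Neyman–Pearson power, which bounds $\pi_{\mathrm N}(\alpha)$, tends to $\Phi(\Phi^{-1}(\alpha)+\theta_0)$.

We now use Hoeffding's (1952) argument. Take independent $G_1,G_2$. Under $P_0$ and given $(y,G_1,G_2)$, the vectors $X^\top G_1y/\|y\|$ and $X^\top G_2y/\|y\|$ form $p$ independent standard normal pairs. Their correlation is
$$y^\top G_1^\top G_2y/\|y\|^2=\operatorname{tr}(G_1^\top G_2)/n+o_P(1)=o_P(1).$$
So $\widetilde U(G_1y)$ and $\widetilde U(G_2y)$ are asymptotically independent standard normals. The first two moments of $\mathbb P_G\{\widetilde U(Gy)\le x\}$ then converge to $\Phi(x)$ and $\Phi(x)^2$.

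Since $\widetilde U$ and $T$ order each orbit in the same way, $\mathrm{pval}=1-\Phi(U)+o_P(1)$ under $P_0$. By contiguity, this also holds under $P'$. The two powers thus have the same limit. They are monotone in $\alpha$, and the limit rises continuously from 0 to 1, so convergence is uniform.

*Case 2: $\theta\to\infty$.* Under $P_u$ and given $X$, the variable $\log L'$ is a quadratic polynomial in $W$, with variance
$$s^2=\tfrac12(1-\rho)^2\|H\|_F^2+\rho(1-\rho)\|HXu\|^2.$$
If $\nu$ is bounded, (9) gives $\|H\|_F\ge\|A\|_F/\|\Sigma\|\to\infty$ in probability. If $\nu\to\infty$, then $p=o(n)$. With probability tending to one, $\Sigma\succeq2I$ on the column space of $X$, and so $s^2\ge c\rho n\ge c\nu$.

In either case, we can choose constants $w=w_n$ with $w/(1+\log(1+\nu))\to\infty$ and $s/w\to\infty$ in probability. By Lemma 2,
$$\sup_xP(|\log L'-x|\le2w)\to0.\tag{10}$$
Let $x=\log(1/\alpha)$. By (6) and Lemma 1,
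$$\pi_{\mathrm N}(\alpha)\le e^{-w}+P(\log L>x-w)\le P(\log L'>x-2w)+o(1).$$
By (8), (7) and $\mathbb E_0\bar L'=1$,
$$P(\mathrm{pval}\le\alpha)\ge P(\log L'\ge x+w)-\sqrt{\mathcal Me^{-w}}.$$
The error terms do not depend on $\alpha$, so (10) completes the proof. ∎

## B Proofs of Theorems 3 and 4

### B.1 The Evidence in an Orbit

**Proposition 1.** *Under the conditions of Theorem 3, uniformly over $\mathcal G$,*
$$\mathbb E_Q\log\bar L=J_{\mathcal G}+O(n^{11/12}),\qquad\operatorname{Var}_Q(\log\bar L)=O(n).$$

*Proof.* Throughout, $a,b,r\ge0$, with $a+b$ bounded away from one and $r$ bounded. Constants do not depend on $\mathcal G$.

*Step 1: An interpolating model.* Under a reference law, let $Y\sim\mathcal N(0,I_n)$. Let $X_a$, $V_b$, $Z_r$ be standard Brownian motions in $\mathbb R^{n\times p}$, $\mathbb R^n$, $\mathbb R^p$, all four objects being independent. Write $\phi_s$ for the $\mathcal N(0,sI_n)$ density. For $g\in\mathcal G$ and a unit vector $v$, put
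$$\ell(g,v)=\frac{\phi_{1-a-b}(g^\top Y-X_av-V_b)}{\phi_1(Y)}\,e^{\sqrt p\,v^\top Z_r-pr/2},\qquad\mathcal L=\iint\ell(g,v)\,dg\,dv.$$
By the heat equation, $\ell$ is a mean-one martingale in each of $a,b,r$.

Draw $(G,u)$ uniformly and give the data the density $\ell(G,u)$. Under this law, whose expectation we denote by $\mathbb E$,
$$Y=G(X_au+V_b+\sqrt{1-a-b}\,W),$$
and $Z$ has drift $\sqrt p\,u$. The martingale property makes these laws consistent, so increasing $b$ or $r$ amounts to observing more data.

Let $\langle\cdot\rangle$ denote the posterior average over $(g,v)$. Define
$$F=\mathbb E\log\mathcal L,\qquad D=\frac{g^\top Y-X_av-V_b}{1-a-b},\qquad\mu=\langle v\rangle,\qquad\bar q=\mathbb E\|\mu\|^2.$$
At $(g,v)=(G,u)$ we have $D=W/\sqrt{1-a-b}$. Hence $\mathbb E\langle\|D\|^4\rangle\le Cn^2$.

Apply Itô's formula to $\mathcal L\log\mathcal L$ under the reference law, conditionally on $Y$, where the integrands have moments of all orders. This gives
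$$\partial_aF=\tfrac12\mathbb E\|\langle Dv^\top\rangle\|_F^2,\qquad\partial_bF=\tfrac12\mathbb E\|\langle D\rangle\|^2,\qquad\partial_rF=\tfrac p2\bar q.\tag{11}$$
All three derivatives are $O(n)$. By differentiation under the Gaussian integrals, $F$ and $\bar q$ are smooth in their positive arguments and continuous up to the boundary.

The posterior mean $\mu$ is a martingale in $b$ and in $r$. So $\bar q$ is nondecreasing in both, and it is positive for $r>0$. Also $\nabla_V\mathcal L$ is a martingale in $b$ under the reference law, so $\langle D\rangle=\nabla_V\mathcal L/\mathcal L$ is one under $\mathbb E$. Thus $F$ is convex in $b$.

At the endpoints,
$$F(\rho,0,0)=\mathbb E_Q\log\bar L,\qquad F(0,b,r)=I_{\mathcal G}(b)+\Lambda(r)+O(r),\tag{12}$$
where $\Lambda(r)=\frac p2\{r-\log(1+r)\}$. For the second identity, $\mathcal L$ factorizes at $a=0$. The factor involving $Z$ contributes $\Lambda(r)$ plus the divergence of $Z_r/\sqrt r$ from $\mathcal N(0,(1+r)I)$. That divergence is at most $\frac r2\mathbb E(\chi-\sqrt p)^2\le r$, as in Lemma 1. In particular, $I_{\mathcal G}=F(0,\cdot,0)$ is convex.

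*Step 2: Concentration.* By invariance, the conditional law of $\log\mathcal L$ given $(G,u)$ does not depend on $(G,u)$. Given $(G,u)$, the vector $(X_a,V_b,Y,Z_r)$ is Gaussian with covariance of bounded norm. The gradient of $\log\mathcal L$ in this vector is
$$\big(\langle Dv^\top\rangle,\ \langle D\rangle,\ Y-\langle gD\rangle,\ \sqrt p\,\mu\big).$$
The Gaussian Poincaré inequality gives
$$\operatorname{Var}(\log\mathcal L)\le Cn.\tag{13}$$
This includes the variance claim of the proposition.

*Step 3: An approximate differential equation.* Fix $0<\delta\le1$, and put $\Delta=\bar q(a,b,r+\delta)-\bar q(a,b,r)$. Then $\mathbb E\|\mu_s-\mu_r\|^2\le\Delta$ for $r\le s\le r+\delta$. We show that
$$|\partial_aF-\bar q\,\partial_bF|\le Cn\{\Delta+1/(n\delta^2)\}^{1/2}.\tag{14}$$

Let $\kappa\le1$ be the largest eigenvalue of the posterior covariance of $v$ at time $r$, with unit eigenvector $e$. The statistic $e^\top(Z_{r+\delta}-Z_r)/(\delta\sqrt p)$ estimates $e^\top u$ with mean squared error $1/(p\delta)$. This bounds the expected posterior variance of $e^\top u$ at time $r+\delta$. By the law of total variance,
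$$\mathbb E\kappa\le\Delta+1/(p\delta).$$

Next, let $N$ be the innovation Brownian motion, defined by $dN_s=dZ_s-\sqrt p\,\mu_s\,ds$. Itô's formula gives
$$\log\mathcal L_{r+\delta}-\log\mathcal L_r=\frac p2\int_r^{r+\delta}\|\mu_s\|^2ds+\sqrt p\int_r^{r+\delta}\mu_s^\top dN_s.$$
The left side has variance $O(n)$ by (13). The last term has variance at most $p\delta$. Moreover, $\mathbb E(\|\mu_s\|^2-\|\mu_r\|^2)^2\le4\Delta$. Dividing by $p\delta/2$ yields
$$\operatorname{Var}(\|\mu_r\|^2)\le C\{\Delta+1/(n\delta^2)\}.$$

Finally, write $\langle Dv^\top\rangle=\langle D\rangle\mu^\top+\langle D(v-\mu)^\top\rangle$. Applying Cauchy–Schwarz to each row, the last term has squared Frobenius norm at most $\kappa\langle\|D\|^2\rangle$. By (11),
$$2|\partial_aF-\bar q\,\partial_bF|\le\mathbb E\Big[\langle\|D\|^2\rangle\big(3\sqrt\kappa+\big|\|\mu\|^2-\bar q\big|\big)\Big].$$
Another application of Cauchy–Schwarz proves (14).

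*Step 4: Choosing a path.* Let $R:(0,1]\to[0,C]$ be smooth and nondecreasing. For $0\le s<1$, set $a(s)=\rho(1-s)$ and solve
$$b'(s)=\rho q_s,\qquad r'(s)=R(q_s),\qquad q_s=\bar q(a(s),b(s),r(s)).$$
Take $(b(0),r(0))$ uniform on $[\eta,2\eta]^2$. Along the path, $a+b\le\rho+2\eta$.

The vector field has divergence $\rho\,\partial_b\bar q+R'(\bar q)\,\partial_r\bar q\ge0$. By Liouville's formula, its flow has Jacobian at least one. So $(b(s),r(s))$ has density at most $\eta^{-2}$ for each $s$. Since $\int\Delta\,dr\le\delta$ and $b<1$, the average of $\Delta$ over starting points is at most $\delta/\eta^2$.

Take $\delta=n^{-1/3}$ and $\eta=n^{-1/12}$. For some starting point, the integral of (14) along the path is then $O(n^{11/12})$. Along this path,
$$\frac{dF}{ds}=-\rho(\partial_aF-\bar q\,\partial_bF)+\frac p2q_sR(q_s).$$
Integrating, and using (12) and the derivative bounds, we obtain
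$$\mathbb E_Q\log\bar L=I_{\mathcal G}\Big(\rho\int_0^1q_s\,ds\Big)+\Lambda\Big(\int_0^1R(q_s)\,ds\Big)-\frac p2\int_0^1q_sR(q_s)\,ds+O(n^{11/12}).\tag{15}$$

*Step 5: Matching bounds.* Define
$$f(q,r)=I_{\mathcal G}(\rho q)+\Lambda(r)-pqr/2,\qquad R_*(q)=2\rho I_{\mathcal G}'(\rho q)/p.$$
The function maximized in (5) is $f(q,q/(1-q))$. By Step 1, $R_*$ is an admissible choice of $R$. By convexity, $q$ minimizes $f(\cdot,R_*(q))$.

For the upper bound, take $R=R_*$. By Jensen's inequality, the main term of (15) is at most $\int f(q_s,R_*(q_s))\,ds$. With $r=R_*(q_s)$, the integrand is at most $f(r/(1+r),r)\le J_{\mathcal G}$.

For the lower bound, let $q_*$ maximize (5). The first-order condition is $R_*(q_*)=q_*/(1-q_*)$. It also holds when $q_*=0$, because $I_{\mathcal G}'\ge0$. Take $R$ constant and equal to $r_*=R_*(q_*)$. The main term of (15) is then $f(\int q_s\,ds,r_*)\ge f(q_*,r_*)=J_{\mathcal G}$. ∎

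### B.2 Main Proofs

**Proof of Theorem 3.** The variable $\bar L$ has the same law under $P$ and $Q$. Apply Proposition 1 to $\mathcal G$ and to the trivial group. Under $P$,
$$\log\bar L=J_{\mathcal G}+O_P(n^{11/12}),\qquad\log L=J_{\mathrm{id}}+O_P(n^{11/12}).$$
Part (b) and the limit 0 in part (c) follow from (6), with $x$ halfway between $\log(1/\alpha)$ and the claimed exponent.

By Lemma 1, $\log L'=\log L+O_P(1)$. Also $\mathbb E_P(\bar L'/\bar L)=\mathbb E_Q(\bar L'/\bar L)=1$, so $\log\bar L'\le\log\bar L+O_P(1)$. Hence (8) gives
$$-\log\mathrm{pval}\ge J_{\mathrm{id}}-J_{\mathcal G}-O_P(n^{11/12}).$$
The reverse inequality follows from (b), since $P(\mathrm{pval}\le\alpha)\le\pi_{\mathcal G}(\alpha)$. This proves (a).

For permutations, Jensen's inequality gives $\mathbb E_Q\log\bar L\le\log\mathcal M=O(1)$. So $J_{\mathcal G}=O(n^{11/12})$ for this group. The permutation test is valid under normal errors, and (a) gives the limit 1 in (c). ∎

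**Proof of Theorem 4.** Here $2d=(m+1)n$ and $\operatorname{tr}(G)/n\to0$ in probability. If $\gamma>(m+1)\rho^2$, the claim follows from (4) and Theorem 2.

Otherwise, write $I_{\mathcal G}=(n/m)\,i_m$, where $i_m$ is the information for a single cluster. For one cluster, with $Y=\sqrt t\,V+\sqrt{1-t}\,W$ in $\mathbb R^m$, (11) gives $i_m'(t)=\frac12\mathbb E\|\langle D\rangle\|^2$, where
$$\langle D\rangle=\frac1{1-t}\Big\{Y\tanh\Big(\frac{\sqrt t\,V^\top Y}{1-t}\Big)-\sqrt t\,V\Big\}.$$
As $t\to0$, we have $\langle D\rangle/\sqrt t\to(WW^\top-I)V$ almost surely. The limit has expected squared norm $m(m+1)$. Fatou's lemma gives $i_m(t)\ge\{m(m+1)/4-o(1)\}t^2$.

The function in (5) is therefore at least
$$\frac{nq^2}4\big\{(m+1)\rho^2-p/n-o(1)\big\}\qquad\text{as }q\to0,$$
uniformly in $n$. If $\gamma<(m+1)\rho^2$, a small fixed $q$ gives $J_{\mathcal G}\ge cn$ for some $c>0$. At the level defined by $\log(1/\alpha)=J_{\mathrm{id}}-cn/2$, Theorem 3 gives $\pi_{\mathrm N}(\alpha)\to1$ and $\pi_{\mathcal G}(\alpha)\to0$. ∎

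## C Proof of Theorem 5

*Validity.* Under the null and given $(X,|y|)$, the signs of the nonzero $y_i$ are independent and uniform. The vector $\widehat u_j$ uses signs from earlier blocks only, and $\tanh$ is odd. Averaging over the signs in blocks $B,B-1,\dots,1$ gives $\mathbb E\,\mathcal E=1$. Markov's inequality gives the level.

*A scalar inequality.* Let $(V,Y)$ be standard bivariate normal with correlation $\sqrt t$. Put
$$i_0(t)=-\tfrac12\log(1-t),\qquad i_1(t)=I(V;|Y|),\qquad k(t)=\frac{\mathbb E\{\mathbb E(Y\mid V,|Y|)-\sqrt t\,V\}^2}{1-t}\in[0,1].$$
By (11), $i_1'=k/\{2(1-t)\}$, so $i_0-i_1$ is nondecreasing. The chain rule for information gives
$$\mathbb E\log\{1+\tanh(\sqrt t\,VY/(1-t))\}=i_0(t)-i_1(t).\tag{16}$$

The variance of $Y$ given $(V,|Y|)$ is $Y^2\operatorname{sech}^2(\sqrt t\,VY/(1-t))$. Rescale both variables by $\sqrt{1-t}$ and symmetrize their density. With $Z_1,Z_2$ independent standard normals, this yields
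$$1-k(t)=\sqrt{1-t}\;\mathbb E\big[Z_1^2\operatorname{sech}(\sqrt t\,Z_1Z_2)\big].$$
Since $|\partial_t\operatorname{sech}(\sqrt t\,x)|\le x^2/2$, we obtain
$$k(0)=0,\qquad k'(t)\le\frac1{2\sqrt{1-t}}+\frac32\sqrt{1-t}\le2\quad\text{for }0\le t\le\tfrac12.\tag{17}$$

*Revealing a fraction of the signs.* For $f\in[0,1]$, define
$$h_f(q)=f\,i_0(\rho q)+(1-f)\,i_1(\rho q)+\tfrac\gamma2\{q+\log(1-q)\}.$$
Its derivative has the sign of
$$S_f(q)=f+(1-f)k(\rho q)-A(q),\qquad A(q)=\frac{\gamma q(1-\rho q)}{\rho(1-q)}.$$
For $q>0$ we have $A'(q)>\gamma/\rho\ge2\rho$. By (17), $S_f$ is strictly decreasing while $\rho q\le1/2$. It is negative when $\rho q\ge1/2$, since then $A(q)>1$. Also $S_f(0)=f$, and $A(q)\to\infty$ as $q\to1$.

Thus $S_f$ has a unique zero $q(f)$, which maximizes $h_f$, and $q(0)=0$. The function $f\mapsto\max_qh_f(q)$ is convex, with subgradient $(i_0-i_1)(\rho q(f))$. Therefore
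$$\int_0^1(i_0-i_1)(\rho q(f))\,df=\max h_1-\max h_0=\lim J_{\mathrm{id}}/n.\tag{18}$$

*Constructing the estimators.* Set $t_1=0$. For block $j\ge2$, a fraction $f_j=(j-1)/B$ of the sample is available with signs, and a fraction $f_j'=1-j/B$ without. Apply Lemma 3 to these rows with output $o=(c,|y|,cy)$, where $c\in\{0,1\}$ indicates a visible sign and $\zeta$ consists of $c$ and the error.

Suppose that the current squared overlap is $q$, and put $t=\rho q$. In the notation of Lemma 3,
$$\mathbb E(W\mid V,y)=\frac{\sqrt{\rho(1-q)}}{1-t}\,(y-\sqrt t\,V).$$
Smooth compactly supported functions of $(V,o)$ meet the regularity conditions of the lemma, and they approximate $\mathbb E(W\mid V,o)$ in $L^2$. The next squared overlap can therefore be made arbitrarily close to the value $q^+$ given by
$$\frac{q^+}{1-q^+}=\frac{\rho\{f_j+f_j'k(\rho q)\}}{\gamma(1-\rho q)}.$$
We have $q^+>q$ exactly when $f_j+f_j'k(\rho q)>A(q)$.

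Fix $f\in(0,1)$ and $\tilde q<q(f)$. Then $S_f$ has a positive minimum on $[0,\tilde q]$. For large $B$, the block with $f_j\le f<f_j+1/B$ consequently has $q^+-q$ bounded below by a positive constant on $[0,\tilde q]$. Finitely many iterations then reach a squared overlap of at least $\tilde q$.

For each block, fix a finite number of iterations whose limiting squared overlap $q_j$ is within $1/B$ of the supremum attainable in this way. Let $\widehat u_j$ be the output, and set $t_j=\rho q_j$. The total cost is $O(np)$, with a constant depending on $B$, $\rho$ and $\gamma$.

*The limiting exponent.* The vector $\widehat u_j$ is independent of block $j$, and $\widehat u_j^\top u\to\sqrt{q_j}$ in probability. Given $\widehat u_j$, the logarithms of the factors in that block are i.i.d. with bounded variance. Their mean is continuous in $\widehat u_j^\top u$. By (16),
$$\frac1n\log\mathcal E\to\frac1B\sum_{j=1}^B(i_0-i_1)(t_j)\quad\text{in probability}.$$
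By Fatou's lemma and the monotonicity of $i_0-i_1$, the lower limit of the right side as $B\to\infty$ is at least the integral in (18). It remains to take $B$ large. The construction is rotation equivariant, so the conclusion is uniform in $u$. ∎

## D Auxiliary Lemmas

**Lemma 2 (Carbery and Wright, 2001).** *There is a universal constant $C$ such that, for every nonconstant polynomial $f$ of degree at most two in a standard Gaussian vector and every $w>0$,*
$$\sup_x\mathbb P(|f-x|\le w)\le C\big(w/\sqrt{\operatorname{Var}f}\big)^{1/2}.$$

**Lemma 3 (special case of Tan and Venkataramanan, 2023, Theorem 1).** *Let $x_1,\dots,x_N$ be i.i.d. $\mathcal N(0,I_p)$, with $N/p\to\delta\in(0,\infty)$. Let $o_i=h(x_i^\top u,\zeta_i)$ for a unit vector $u$. Suppose that the auxiliary vectors $\zeta_i$ are independent of the design, and that their empirical law converges completely in 2-Wasserstein distance to the law of $\zeta$.*

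*Set $q_0=0$. Given $q_k$, let $o=h(\sqrt{q_k}\,V+\sqrt{1-q_k}\,W,\zeta)$, where $V,W,\zeta$ are independent and $V,W$ are standard normal. Let $g_k$ be smooth, with $(v,z,\zeta)\mapsto g_k(v,h(z,\zeta))$ Lipschitz and $\mathbb E[Wg_k(V,o)]>0$. Define*
$$\frac{q_{k+1}}{1-q_{k+1}}=\frac{\delta\,\{\mathbb E[Wg_k(V,o)]\}^2}{(1-q_k)\,\mathbb E[g_k(V,o)^2]}.$$
*Then $k$ iterations of approximate message passing, each costing $O(Np)$ operations, produce a unit vector $\widehat u$ with $\widehat u^\top u\to\sqrt{q_k}$ in probability.*

This is their theorem with one signal, linear input functions, and an independent isotropic Gaussian initializer. With these choices the algorithm is rotation equivariant. One may therefore take $u$ proportional to the all-ones vector, which meets their assumption on the signal.
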